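# Limits of Testing for Perfect Maps by Stable Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

De Waal and van der Gaag gave a necessary condition for the existence of a directed perfect map that can be checked in linear time from the maximally s-dominant triplets of an independence relation. We study how far such a test can be improved. We show that their condition follows from Pearl's conditions, and that the strongest necessary condition on these triplets is NP-complete, even though all $m$ triplets are listed in the input. Under the exponential time hypothesis it cannot be checked in time $2^{o(m^{3/2}/\log^2 m)}$ times a polynomial, whereas time $2^{O(m^2)}$ plus a polynomial suffices. The input can moreover be summarised, in polynomial time, in $O(m^{3/2}\log m)$ bits that determine the answer. Here the exponent $3/2$ is optimal unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.

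## 1 Introduction

The graph of a probabilistic network is meant to portray the independences of a domain. If it portrays all of them and no others, it is called a directed perfect map. Many independence relations have no such map, and the builder of a network would like to discover this early and at little cost. Verma and Pearl [13] showed that existence can be decided in polynomial time from an enumeration of the entire relation. Such an enumeration, however, is rarely available.

Studený [12] proposed to represent a relation by its dominant statements. De Waal and van der Gaag [15] refined this idea for the *stable* statements, which remain valid whatever else is observed. These are represented by their maximally s-dominant triplets. In [16] the same authors proved that, if a directed perfect map exists, each of these triplets must involve all variables. This *saturation test* takes linear time. They noted that it is not sufficient, and proposed to look for further consequences of stability.

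The strongest possible test of this kind accepts a list of triplets exactly when some relation with a directed perfect map gives rise to it. As we shall see, this amounts to recognising moral graphs. Verma and Pearl [14] proved the latter problem NP-complete, and Li, Korb and Allison [9] did so for graphs of maximum degree five. These results do not settle the complexity of the test. The graphs in both reductions have independent sets of linear size, and their lists of triplets are therefore exponentially long. They leave open that the strongest test, like the saturation test, is linear in the length of the list.

In this paper we exclude this possibility, unless $\mathrm P=\mathrm{NP}$. Our main construction expresses the satisfiability of a 3-CNF formula with $N$ clauses by a list of only $O(N^{2/3}\log^{4/3}N)$ triplets. Under the exponential time hypothesis, the strongest test thus takes more than exponential time in the number of triplets. We also show that the exponent $2/3$ cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. Along the way we correct a claim from [16]: the transitivity property behind the saturation test is implied by Pearl's conditions.

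Section 2 fixes the terminology, and Section 3 relates stable independence to undirected graphs. In Section 4 we translate a covering problem into morality while controlling the number of triplets. In Section 5 we express formulas as small covering problems. Section 6 contains the lower and upper bounds, Section 7 discusses their meaning for network construction, and Section 8 concludes.

## 2 Dominance revisited

Let $V$ be a set of $n$ variables. A triplet $\langle X,Y|Z\rangle$ consists of disjoint subsets of $V$ with $X,Y\ne\varnothing$. We write $XY$ for $X\cup Y$, and $\mathcal I\langle X,Y|Z\rangle$ for membership of a set of triplets $\mathcal I$. Such a set is a *semi-graphoid* if it satisfies

- *symmetry:* $\mathcal I\langle X,Y|Z\rangle\Rightarrow\mathcal I\langle Y,X|Z\rangle$;
- *decomposition:* $\mathcal I\langle X,YW|Z\rangle\Rightarrow\mathcal I\langle X,Y|Z\rangle$;
- *weak union:* $\mathcal I\langle X,YW|Z\rangle\Rightarrow\mathcal I\langle X,Y|WZ\rangle$;
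- *contraction:* $\mathcal I\langle X,Y|Z\rangle\wedge\mathcal I\langle X,W|YZ\rangle\Rightarrow\mathcal I\langle X,YW|Z\rangle$.

A relation is *DAG-isomorphic* if it is the set of d-separation statements of a directed acyclic graph (DAG), which then is a *directed perfect map* of it. Such a relation is a semi-graphoid, and by [10, Section 3.3] it also satisfies

- *composition:* $\mathcal I\langle X,Y|Z\rangle\wedge\mathcal I\langle X,W|Z\rangle\Rightarrow\mathcal I\langle X,YW|Z\rangle$;
- *intersection:* $\mathcal I\langle X,Y|ZW\rangle\wedge\mathcal I\langle X,W|ZY\rangle\Rightarrow\mathcal I\langle X,YW|Z\rangle$;
- *weak transitivity:* $\mathcal I\langle X,Y|Z\rangle\wedge\mathcal I\langle X,Y|Z\gamma\rangle\Rightarrow\mathcal I\langle X,\gamma|Z\rangle\vee\mathcal I\langle\gamma,Y|Z\rangle$;
- *chordality:* $\mathcal I\langle\alpha,\beta|\gamma\delta\rangle\wedge\mathcal I\langle\gamma,\delta|\alpha\beta\rangle\Rightarrow\mathcal I\langle\alpha,\beta|\gamma\rangle\vee\mathcal I\langle\alpha,\beta|\delta\rangle$.

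Here Greek letters denote single variables. We refer to these eight properties as *Pearl's conditions*. The next definition is from [15, 16].

**Definition 2.1 (Stability and s-dominance)** *A statement $\langle X,Y|Z\rangle$ is* stable *in a semi-graphoid $\mathcal I$ if $\mathcal I\langle X,Y|Z'\rangle$ whenever $Z\subseteq Z'\subseteq V\setminus XY$. The stable statements form the* stable part *$\mathcal S_{\mathcal I}$. A triplet $\langle X,Y|Z\rangle$* s-dominates *$\langle T,U|W\rangle$ if $T\subseteq X$, $U\subseteq Y$ and $Z\subseteq W$. The set of maximally s-dominant triplets of $\mathcal S_{\mathcal I}$ is denoted by $\mathcal D^S_{\mathcal I}$.*

The saturation test checks that $XYZ=V$ for every triplet in $\mathcal D^S_{\mathcal I}$. We consider all tests that take $V$ and this list as their input.

**Definition 2.2 (Realisability)** *A list $\mathcal D$ of triplets over $V$ is* realisable *if $\mathcal D=\mathcal D^S_{\mathcal I}$ for some DAG-isomorphic relation $\mathcal I$ on $V$.*

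A test expresses a necessary condition for DAG-isomorphism if and only if it accepts all realisable lists. The strongest such test therefore decides realisability. Throughout, $m$ denotes the number of triplets in the list.

The *family* of a variable in a DAG consists of the variable and its parents. The *moral graph* of the DAG joins every two variables that lie in a common family. An undirected graph $H$ thus is *moral* if there is a DAG on its vertices whose families are cliques of $H$ and together contain all its edges. Cliques are not required to be maximal.

## 3 Undirected graphs and stable independence

For an undirected graph $H$, let $M_H$ be the set of triplets $\langle X,Y|Z\rangle$ for which every path from $X$ to $Y$ meets $Z$. All these statements are stable in $M_H$, and $M_H$ satisfies Pearl's conditions with the possible exception of chordality [10].

For a relation $\mathcal I$, let $H_{\mathcal I}$ be the graph that joins $u$ and $v$ unless $\mathcal I\langle u,v|V\setminus uv\rangle$. Pearl and Paz proved that $M_{H_{\mathcal I}}\subseteq\mathcal I$ for every semi-graphoid with the intersection property [10, Section 3.2]. We use their result to identify the stable part. The induction below adapts an argument for trees by Becker, Geiger and Meek [1]; for relations in which all statements are stable, see also Sadeghi [11].

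**Proposition 3.1 (Stable part)** *Let $\mathcal I$ be a semi-graphoid that satisfies intersection and weak transitivity, and let $H=H_{\mathcal I}$. Then $\mathcal S_{\mathcal I}=M_H$.*

*Proof.* Since $M_H\subseteq\mathcal I$ and separation survives enlarging the separating set, we have $M_H\subseteq\mathcal S_{\mathcal I}$.

For the converse, let $v_0,\ldots,v_k$ be a chordless path and let $T$ be the set of all other variables. We show by induction on $k$ that $\langle v_0,v_k|T\rangle\notin\mathcal I$. For $k=1$ this is the definition of $H$. Let $k\ge2$ and suppose that the statement is in $\mathcal I$. Separation gives $\mathcal I\langle v_0,v_2\cdots v_k|Tv_1\rangle$, and hence $\mathcal I\langle v_0,v_k|Tv_1\rangle$. Weak transitivity leaves two cases.

- If $\mathcal I\langle v_0,v_1|T\rangle$, contraction gives $\mathcal I\langle v_0,v_1\cdots v_k|T\rangle$. By weak union, $v_0$ and $v_1$ are not adjacent, a contradiction.
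- If $\mathcal I\langle v_1,v_k|T\rangle$, contraction gives $\mathcal I\langle v_0v_1,v_k|T\rangle$. Weak union gives $\mathcal I\langle v_1,v_k|Tv_0\rangle$, contrary to the induction hypothesis.

Now suppose that $\langle X,Y|Z\rangle$ is stable but not in $M_H$. A shortest path $v_0,\ldots,v_k$ from $X$ to $Y$ that avoids $Z$ is chordless, and its interior avoids $XY$. With $T$ as above, stability gives $\mathcal I\langle X,Y|T\setminus XY\rangle$. Weak union then gives $\mathcal I\langle v_0,v_k|T\rangle$, which we have excluded. □

Separation in an undirected graph is transitive: if $Z$ separates $X$ from $Y$, it separates every further variable from $X$ or from $Y$. Transitivity of the stable part therefore follows from Pearl's conditions, contrary to what is stated in [16, Section 5].

We next describe the dominant triplets of $M_H$. Two distinct vertices are said to *conflict* if they are not adjacent.

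**Definition 3.2 (Closed sets)** *For $X\subseteq V$, let $X^*$ be the set of vertices that conflict with every member of $X$. Sets of the form $X^*$ are* closed, *and their number is denoted by $\mu(H)$. A* closed pair *is a pair $(X,Y)$ of non-empty sets with $X^*=Y$ and $Y^*=X$. We write $\mathcal D(H)$ for the list of triplets $\langle X,Y|V\setminus XY\rangle$ with $(X,Y)$ a closed pair.*

The operation $*$ reverses inclusion, and $X^{**}$ is the smallest closed set containing $X$. Intersections of closed sets are closed. Either side of a closed pair determines the other, and every closed set other than $\varnothing$ and $V$ is the first side of exactly one pair. Hence $|\mathcal D(H)|=\mu(H)-2$.

**Lemma 3.3 (Dominant triplets)** *Let $H$ be an undirected graph.*

*(a) The maximally s-dominant triplets of $M_H$ are those in $\mathcal D(H)$.*

*(b) The list $\mathcal D(H)$ can be computed in time polynomial in $n$ and $\mu(H)$.*

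*(c) For every vertex $v$ we have $\mu(H)\le4\mu(H-v)$.*

*Proof.* (a) Clearly $\mathcal D(H)\subseteq M_H$. Given $\langle X,Y|Z\rangle\in M_H$, let $C$ be the union of the components of $H-Z$ that meet $X$. Then $C^*\supseteq V\setminus CZ\supseteq Y$, so the triplet of the closed pair $(C^{**},C^*)$ s-dominates the given one. No member of $\mathcal D(H)$ s-dominates another, because $*$ reverses inclusion.

(b) Start with the collection $\{V\}$. For each vertex $v$ in turn, add the intersections of $\{v\}^*$ with the sets found so far.

(c) Outside $v$, a closed set of $H$ equals $Y$ or $Y\cap\{v\}^*$ for some closed set $Y$ of $H-v$. In either case it may or may not contain $v$. □

In particular, every relation that satisfies Pearl's conditions passes the saturation test. The merit of the test lies in its speed. We also note that distinct subsets $X$ of an independent set have distinct sets $X^*$. An independent set of size $a$ thus gives at least $2^a-2$ triplets, which explains why the reductions of [9, 14] do not serve our purpose.

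**Lemma 3.4 (Realisable lists)** *A list is realisable if and only if it equals $\mathcal D(H)$ for a moral graph $H$. In polynomial time one can decide whether a list equals $\mathcal D(H)$ for any graph $H$ and, if so, find this unique graph. Realisability is in NP.*

*Proof.* Two variables of a DAG are d-connected given all others if and only if they are adjacent or have a common child. If the DAG is a perfect map of $\mathcal I$, its moral graph therefore is $H_{\mathcal I}$. The first assertion now follows from Proposition 3.1 and Lemma 3.3(a).

Two vertices of $H$ conflict precisely if they occur on opposite sides of a triplet in $\mathcal D(H)$. So a list has only one candidate graph. We generate its closed sets, stop if there are more than $m+2$, and compare the result with the list. A DAG with this moral graph is a certificate for realisability. □

## 4 Clique covers in moral graphs

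Morality asks for a cover of the edges by cliques, in which each variable supplies one clique. To express a covering problem with a much smaller budget, we must occupy the surplus cliques elsewhere. We have to do so without creating a large independent set or otherwise multiplying the number of closed sets.

**Definition 4.1 (Covering instance)** *A* covering instance *consists of a graph $H_0$, a partition of its vertices into eight cliques of size at least three, called* classes, *a set of* required *pairs of distinct classes, and an integer $k$ with $3\le k\le|V(H_0)|$. An edge is* required *if it joins the two classes of a required pair. The instance is* solvable *if there are $k$ cliques of $H_0$ that together contain all required edges.*

**Theorem 4.2 (Covering by families)** *From a covering instance one can construct in polynomial time a 3-connected graph $H$ with $O(|V(H_0)|)$ vertices and*

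$$\mu(H)=O\bigl(\mu(H_0)+|V(H_0)|\bigr),$$

*such that $H$ is moral if and only if the instance is solvable.*

*Proof.* We describe the graph, prove the two implications, and count the closed sets.

*Construction.* We create one *job* $(P)$ for each class $P$. We also create one job $(P,Q)$ for each pair of distinct classes that is not required, ordering the pair arbitrarily. For each job, put $r=|P|-1$ and introduce a *ladder* with the $5r$ vertices

$$u_t^1,\ u_t^2,\ u_t^3,\ w_t^1,\ w_t^2\qquad(1\le t\le r).$$

We call $t$ the *level* of these vertices. Each job has $r+1=|P|$ *workers*. The workers of $(P)$ are the vertices of $P$. The workers of $(P,Q)$ are new vertices, one for each $x\in P$. Let $F$ consist of all new workers and $k$ further vertices.

The graph $H_1$ has as its *parts* $H_0$, the set $F$, and the individual ladders. It has precisely the following conflicts:

1. those of $H_0$;
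2. within a ladder, $u_s^a$ with $u_t^{a'}$ for $a\ne a'$ and all $s,t$;
3. within a ladder, $w_t^1$ with $w_t^2$, and $u_s^a$ with $w_t^b$ for $s>t$;
4. each $u$-vertex with all $u$-vertices of the other ladders, and with all vertices of $H_0$ outside the classes of its job.

We partition $H_1$ into cliques called *strands*: the eight classes, the set $F$, and the five sets $\{u_t^a\}_t$ and $\{w_t^b\}_t$ of each ladder. Between two strands from different parts either all edges or no edges are present. For every such pair with all edges present, we add a *cap*, that is, a vertex adjacent to exactly these two strands. Finally we add a vertex $o$, adjacent to exactly the vertex $u_r^1$ of each ladder. The result is $H$. The numbers of jobs, strands and caps are bounded by constants.

The set $F$ has at least three vertices, each adjacent to all other vertices of $H_1$. The caps and $o$ each have at least three neighbours in $H_1$. Hence $H$ is 3-connected.

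*Morality implies solvability.* We mark one edge at each cap, all edges at $o$, and all *rungs* $u_t^aw_t^b$. A job contributes $6r+1$ marked edges, which is the number of its ladder vertices and workers together. If $H$ has $n$ vertices, there are therefore $n-1-k$ marked edges.

No clique contains two marked edges, or a marked edge and a required edge:

- A clique containing a cap otherwise lies within two strands from different parts. It contains no other cap, no edge at $o$, no rung and no required edge.
- A clique containing $o$ has at most two vertices, by rule 4.
- Two distinct rungs have a conflicting pair of endpoints, by rules 2–4.
- A clique containing a rung meets $H_0$ only in the classes of its job, and these span no required edge.

Suppose that $H$ is the moral graph of a DAG. Some variable has no parents, so at most $n-1$ families contain an edge. At least $n-1-k$ of these contain a marked edge. The required edges are thus covered by at most $k$ families, and their restrictions to $H_0$ solve the instance.

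*Solvability implies morality.* In each ladder we define the cliques

$$L_t^{ab}=\{u_t^a,w_t^b\}\cup\{w_s^c\mid s>t\},\qquad c\in\{1,2\},\quad c\equiv a+b\pmod 2.$$

These cover all edges between different strands of the ladder. Indeed, such an edge is a rung, or joins a vertex of some level $t$ to a vertex $w_s^c$ with $s>t$. For fixed $a$, and also for fixed $b$, both values of $c$ occur.

We now assign parents.

- A cap receives all its neighbours.
- The $k$ further vertices of $F$ each receive one clique of the solution.
- The workers of a job each receive one of the $r+1$ cliques $L_1^{12},L_1^{32},\ldots,L_r^{32}$. In a job $(P,Q)$, the worker for $x$ also receives $x$ and the neighbours of $x$ in $Q$.
- The families of $u_t^3,w_t^2,u_t^2,w_t^1$ are $L_t^{31},L_t^{22},L_t^{21},L_t^{11}$, respectively.
- The vertex $u_t^1$ has the parent set $L_{t+1}^{12}$ if $t<r$, and $\{o\}$ if $t=r$. The vertex $o$ has no parents.

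List the caps first, then $F$, then $H_0$, then the ladders, and finally $o$. Within a ladder use increasing levels, each in the order $u_t^3,w_t^2,u_t^2,w_t^1,u_t^1$. Every vertex precedes its parents, so we have a DAG. By rules 1–4, every family is a clique.

The families of the caps cover the edges at the caps and the edges between different parts. They also cover the edges within strands, because $F$ shares a cap with every other strand. All cliques $L_t^{ab}$ lie in families, and so do the edges at $o$. An edge between two classes is covered by the solution if it is required, and by the family of a worker otherwise. Hence $H$ is moral.

*The number of closed sets.* By Lemma 3.3(c) it suffices to count the closed pairs $(X,Y)$ of $H_1$. The vertices of $F$ have no conflicts and occur in none of them.

Suppose that $X$ contains $w$-vertices of some ladder, and let $w_t^b$ be one of highest level. Then $Y$ lies in this ladder. Its $u$-vertices form a set $\{u_s^a\mid a\in I,\ s>t\}$ with $I\subseteq\{1,2,3\}$, and its only other possible member is $w_t^{3-b}$. This leaves $O(r)$ possibilities per ladder. The same holds with $X$ and $Y$ interchanged.

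In the remaining pairs both sides consist of $u$-vertices and vertices of $H_0$. Among such vertices, a conflict involving a $u$-vertex depends only on the two strands concerned. So $Y$ is determined by the set of strands that $X$ meets, together with the closed set $(X\cap V(H_0))^*$ of $H_0$. This gives $O(\mu(H_0))$ pairs. □

The use of simplicial vertices, our caps, to dispose of unimportant edges is familiar from work on edge clique covers, notably that of Cygan, Pilipczuk and Pilipczuk [2]. The marked edges form a fooling set in the sense of communication complexity.

## 5 Formulas with few dominant triplets

We now construct covering instances with $O(q^2)$ closed sets that hold nearly $q^3$ clauses. Each of about $q^2$ vertices will store a row of about $q$ truth values, by means of the cliques to which it belongs. We first arrange a formula in rows.

**Definition 5.1 (Array formula)** *An* array formula *has a bipartite graph $B$, whose vertices are called* rows, *and a set of* slots. *Each row $x$ uses a set $S_x$ of slots, and has a Boolean variable $\xi(x,i)$ for each $i\in S_x$. A* pattern *is a set of pairs $(i,\beta)$, with $i$ a slot and $\beta\in\{0,1\}$. On each row some patterns are imposed that involve only slots used by that row. An assignment satisfies the formula if*

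- *every pattern imposed on a row $x$ contains a pair $(i,\xi(x,i))$, and*
- *$\xi(x,i)\ne\xi(y,i)$ whenever $x$ and $y$ are adjacent in $B$ and $i\in S_x\cap S_y$.*

*The* width *is the number of slots plus the number of distinct patterns.*

We use the following property of the Beneš network [8, Section 3.2]. For $j\ge1$, this network has $2j+1$ layers of $2^j$ nodes. Edges join consecutive layers, and each node has two neighbours in each adjacent layer. Every bijection from the first layer to the last is realised by node-disjoint paths that visit each layer once. Such paths can be found in polynomial time.

**Lemma 5.2 (Routing)** *For every $a\ge1$ there is a bipartite graph $B_a$ of maximum degree four with $O(a\log 2a)$ nodes, including $a$ terminals on one side, that has the following property. For any disjoint pairs of terminals, some induced subgraph is a disjoint union of paths, one joining each pair, and contains no other terminals. The graph and the paths can be found in time polynomial in $a$.*

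*Proof.* Take the smallest Beneš network with $2^j\ge a$. Identify corresponding nodes of the first and last layers, choose $a$ of them as terminals, and subdivide every edge. Given the pairs, route a bijection that sends the first member of each pair to the second, and retain only the paths for the pairs. Their union is induced, because the subdivision nodes of unused edges are left out. □

All these paths have even length. Values that alternate along a path therefore agree at its ends.

**Lemma 5.3 (Arrangement)** *From a 3-CNF formula $\varphi$ with $N\ge2$ clauses and an integer $1\le d\le N$, one can construct in polynomial time an array formula that is satisfiable if and only if $\varphi$ is. It has $O((N/d)\log N)$ rows and width $O(d\log N)$, and its graph has maximum degree four.*

*Proof.* We may assume that each clause has three occurrences of variables, repeating a literal if necessary. For each variable we order its occurrences and join consecutive ones by a *link*. Let $B=B_{\lceil N/d\rceil}$, and distribute the clauses over its terminals, at most $d$ to each. At most $6d$ links meet any terminal row. We can thus greedily give each link between different rows one of $12d$ *channels*, so that links meeting a common row have different channels.

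The slots are the nodes of $B_{18d}$. Of its terminals, $12d$ are the channels. The other $6d$ are *ports*, two for each of the $3d$ positions that an occurrence can take within a row.

The links with a given channel form disjoint pairs of terminal rows. We route these in $B$, and let exactly the rows on the paths use that channel. The channel then has equal values in the two rows of each of its links.

Now consider a terminal row. For each of its occurrences it uses both ports, and two patterns make their values equal. Each clause is imposed as a pattern on the first ports of its occurrences. We assign each link end in the row to its own port of the occurrence concerned. This port is paired with the channel of the link or, for a link within the row, with the port at its other end. The pairs are disjoint, and we route them in $B_{18d}$. The row uses all slots on these paths, and for each edge of a path two patterns make the values at its ends different.

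Slots other than channels are used only by terminal rows, which are pairwise non-adjacent. They thus cause no constraints between rows. In a satisfying assignment, linked occurrences have equal values, and we obtain a satisfying assignment of $\varphi$. Conversely, a satisfying assignment of $\varphi$ is extended by alternating the values along the paths.

Over all rows together, there are at most eight patterns for each of the $d$ clause positions, two for each occurrence position, and two for each edge of $B_{18d}$. The bounds follow. □

In the covering instance, each row has to be barred from its own selection of cliques. One could place a single vertex in each clique and let the rows conflict with these vertices, but this may create exponentially many closed sets. We instead place $q$ *guards* in each clique, and arrange the conflicts along the lines of an affine plane.

**Theorem 5.4 (Encoding)** *From an array formula with $\rho$ rows, width $\omega$ and maximum degree four, one can construct in polynomial time a covering instance that is solvable if and only if the formula is satisfiable. Both $|V(H_0)|$ and $\mu(H_0)$ are $O(\rho+\omega^2)$.*

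*Proof.* We begin with three changes that affect neither satisfiability nor the orders of $\rho$ and $\omega$. We add three isolated rows that use three new slots, to ensure that the classes below are large enough. We attach to every row a new pendant row that uses the same slots. Finally, for every row $x$ and $i\in S_x$, we impose the pattern $\{(i,0),(i,1)\}$ on $x$. The graph $B$ now has maximum degree five. Let $R_0$ and $R_1$ be its sides.

*Construction.* The *labels* are the pairs $(i,\beta)$, and two symbols $\Gamma_0,\Gamma_1$ for each pattern $\Gamma$. We number them $1,\ldots,h$. The *items* are the rows and the distinct patterns. Each item has a set of permitted labels:

$$\begin{aligned}
\Lambda(x)&=\{(i,\beta)\mid i\in S_x,\ \beta\in\{0,1\}\}\cup\{\Gamma_\epsilon\mid\Gamma\text{ is not imposed on }x\}\quad\text{for }x\in R_\epsilon,\\
\Lambda(\Gamma)&=\Gamma\cup\{\Gamma_0,\Gamma_1\}.
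\end{aligned}$$

Let $q$ be the smallest prime such that $q\ge h$ and $q^2$ is at least the number of items. By Bertrand's postulate, $q^2=O(\rho+\omega^2)$. We give the items $z$ distinct affine functions $\lambda_z$ on the field $\mathbb F_q$.

Put $k=2h$. The eight classes are $R_0$, $R_1$, the set $T$ of patterns, and

$$C=\{c_1,\ldots,c_k\},\qquad P=\{p_1,\ldots,p_k\},\qquad S=\{s_1,\ldots,s_k\},$$

$$D=\{f_1,\ldots,f_h\},\qquad E=\{e\}\cup\{g_{l,a}\mid1\le l\le h,\ a\in\mathbb F_q\}.$$

The vertices $g_{l,a}$ are the guards. The required pairs are $\{C,P\}$, $\{C,S\}$, $\{D,E\}$, $\{R_0,T\}$ and $\{R_1,T\}$. The conflicts are precisely these:

1. $c_i$ with $p_j$ for $j<i$, and with $s_j$ for $j>i$;
2. $f_l$ with $p_{2l-2}$ and $s_{2l+1}$, as far as these exist;
3. $g_{l,a}$ with $c_{2l}$;
4. $e$ with all $c_{2l-1}$ and with all items;
5. an item $z$ with $g_{l,\lambda_z(l)}$, for each $l\notin\Lambda(z)$;
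6. two rows that are adjacent in $B$.

The graph has $O(q^2)$ vertices. We describe $k$ cliques by giving, for each vertex $v$, the set $A(v)\subseteq\{1,\ldots,k\}$ of cliques that contain it. In a solution, conflicting vertices have disjoint sets, and the ends of a required edge have intersecting sets.

*Satisfiability implies solvability.* Given a satisfying assignment, put

$$A(c_i)=\{i\},\quad A(p_i)=\{1,\ldots,i\},\quad A(s_i)=\{i,\ldots,k\},\quad A(f_l)=\{2l-1,2l\},$$

$$A(e)=\{2,4,\ldots,k\},\qquad A(g_{l,a})=\{2l-1\}\cup\bigl(A(e)\setminus\{2l\}\bigr).$$

We say that an item *holds* label $l$ if it lies in clique $2l-1$. Let each pattern hold all its permitted labels. Let each row $x$ hold the labels $(i,\xi(x,i))$ and all its permitted symbols $\Gamma_\epsilon$. Items lie in no other cliques.

These sets respect rules 1–5. They respect rule 6, because rows adjacent in $B$ lie on different sides and have opposite values in common slots. The required edges at $C$ and $D$ are covered. A row $x\in R_\epsilon$ and a pattern $\Gamma$ both hold some pair $(i,\xi(x,i))$ if $\Gamma$ is imposed on $x$, and both hold $\Gamma_\epsilon$ otherwise.

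*Solvability implies satisfiability.* By rule 1, the $k$ edges $c_ip_i$ lie in different cliques. We number the cliques so that clique $i$ contains $c_ip_i$. The edges $c_is_i$ also lie in different cliques, so clique $i$ contains $c_{\sigma(i)}s_{\sigma(i)}$ for some permutation $\sigma$. Since it contains $p_i$, we have $\sigma(i)\le i$ for all $i$, and $\sigma$ is the identity.

Clique $i$ thus contains $p_i$ and $s_i$, and hence no $c_j$ with $j\ne i$. So $A(c_i)=\{i\}$. The required edges at $C$ now force $\{1,\ldots,i\}\subseteq A(p_i)$ and $\{i,\ldots,k\}\subseteq A(s_i)$. Rule 2 gives $A(f_l)\subseteq\{2l-1,2l\}$.

By rule 3, the required edge $f_lg_{l,a}$ lies in clique $2l-1$. By rule 4, the required edge $f_le$ lies in clique $2l$. Rules 4 and 5 therefore imply that items lie in no even-numbered clique and hold only permitted labels.

If $\Gamma$ is imposed on $x$, then $\Lambda(x)\cap\Lambda(\Gamma)=\Gamma$, and so $x$ holds a member of $\Gamma$. In particular, it holds $(i,0)$ or $(i,1)$ for every $i\in S_x$. Some neighbour of $x$ in $B$ also uses slot $i$ and holds one of these labels. By rule 6, $x$ holds exactly one, which we take to define $\xi(x,i)$. This assignment satisfies all imposed patterns, and rule 6 gives the constraints between rows.

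*The number of closed sets.* By Lemma 3.3(c) we may delete $e$. There are $O(q^2)$ closed pairs with a side of size one. Let $(X,Y)$ be a closed pair with $|X|,|Y|\ge2$.

Suppose first that both sides contain a row. Then each side consists of guards and of neighbours in $B$ of a single row. Guards do not conflict with one another, so one side contains no guard. This side is a subset of the at most five neighbours of a row, which leaves $O(\rho)$ possibilities.

Now suppose that at most one side contains a row, and assume that $g_{l,a}\in X$. Then $Y$ consists of items and possibly $c_{2l}$, so it contains an item. It follows that $X$ consists of guards. But two guards have at most one conflicting vertex in common. If they have the same label $l$, this vertex is $c_{2l}$. If they have different labels, it is an item, and it is unique because two values determine an affine function. This contradicts $|Y|\ge2$. So neither side contains a guard, and consequently neither contains an item.

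If one side contains $f_l$, the other is $\{p_{2l-2},s_{2l+1}\}$, giving $O(h)$ pairs. In all remaining pairs, one side lies in $P\cup S$ and the other lies in $C$. By rule 1 the latter is an interval of $c_1,\ldots,c_k$, giving $O(k^2)$ pairs. In total there are $O(q^2)$ closed pairs. □

## 6 Complexity of the strongest test

Combining the constructions gives our main result.

**Theorem 6.1 (Short hard lists)** *From a 3-CNF formula with $N\ge2$ clauses one can compute in polynomial time a list with*

$$n,\ m=O\bigl(N^{2/3}\log^{4/3}N\bigr)$$

*that is realisable if and only if the formula is satisfiable. In either case the list equals $\mathcal D^S_{\mathcal I}$ for a relation $\mathcal I$ that satisfies all of Pearl's conditions, and it passes the saturation test.*

*Proof.* Apply Lemma 5.3 with $d=\lceil(N/\log_2N)^{1/3}\rceil$. Both $\rho$ and $\omega^2$ then are $O(N^{2/3}\log^{4/3}N)$. Theorems 5.4 and 4.2 give a graph $H$ whose numbers of vertices and closed sets obey the same bound. By Lemmas 3.3 and 3.4, the list $\mathcal D(H)$ can be computed in polynomial time and is realisable if and only if the formula is satisfiable.

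For the last assertion take $\mathcal I=M_H$. Since $H$ is 3-connected, no statement of $M_H$ has just two conditioning variables, and chordality holds vacuously. □

The *exponential time hypothesis* (ETH) asserts that, for some $\delta>0$, satisfiability of 3-CNF formulas in $v$ variables cannot be decided in time $O(2^{\delta v})$. It implies that formulas with $N$ clauses cannot be decided in time $2^{o(N)}$ [5].

A *summary* for a decision problem is a polynomial-time computable map to bit strings such that inputs with the same image have the same answer. No bound is placed on the time needed to read off this answer. Dell and van Melkebeek [3] proved that, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, satisfiability of 3-CNF formulas in $v$ variables has no summary of length $O(v^{3-\varepsilon})$ for any $\varepsilon>0$.

**Corollary 6.2 (Lower bounds)**

*(a) Realisability is NP-complete.*

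*(b) Under ETH, it cannot be decided in time $2^{o(m^{3/2}/\log^2m)}\,n^{O(1)}$.*

*(c) Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, it has no summary of length $O(m^{3/2-\varepsilon})$ for any $\varepsilon>0$.*

*Proof.* Part (a) follows from Lemma 3.4 and Theorem 6.1. For (b), the lists of that theorem have $m^{3/2}/\log^2m=O(N)$. For (c), a formula without repeated clauses has $N=O(v^3)$. It would therefore receive a summary of length $v^{3-2\varepsilon}\log^{O(1)}v$. □

We now turn to upper bounds. Two vertices $u,v$ have the same *type* if $\{u\}^*=\{v\}^*$. They then are adjacent and have the same other neighbours. There are at most $\mu(H)$ types, and between two types either all edges or no edges are present.

A *schedule* lists the vertices in some order, and chooses for each vertex a set of pairwise adjacent types that includes its own. It is *valid* if, for every vertex $v$ of type $T$ and every other type $T'$ adjacent to $T$, the set chosen for $v$ or for an earlier vertex includes both $T$ and $T'$.

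**Lemma 6.3 (Schedules)** *A graph $H$ is moral if and only if it has a valid schedule. Morality is unaffected by reducing every type with more than $\mu(H)^2$ vertices to that size.*

*Proof.* Given a DAG with moral graph $H$, list each vertex before its parents, and choose the types that occur in its family. An edge at $v$ lies in the family of $v$ or of a child of $v$, so the schedule is valid.

Given a valid schedule, let the parents of each vertex be all later vertices whose types were chosen for it. The families are cliques. Consider an edge $vu$ with $v$ listed first. If its ends have the same type, $u$ is a parent of $v$. Otherwise validity provides a family containing both.

For the second assertion, retain for every pair of adjacent types the first vertex whose chosen set includes both. Any other vertex can be removed without affecting validity. Fewer than $\mu(H)^2$ vertices are retained, and vertices of one type are interchangeable, so the reduction preserves morality. Conversely, a new vertex of an existing type can be appended to a valid schedule, with only its own type chosen. □

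Reductions of this kind for ordinary clique covers are given by Gramm et al. [4]. The next proof also uses the classical bound on the number of covering pairs in a lattice. The exponent $3/2$ that results is the one known from the enumeration of lattices by Klotz and Lucht [7] and Kleitman and Winston [6].

**Theorem 6.4 (Upper bounds)** *For lists of $m\ge2$ triplets, realisability has a summary of length $O(m^{3/2}\log m)$. It can be decided in time $2^{O(m^2)}+(nm)^{O(1)}$.*

*Proof.* By Lemma 3.4 we either recognise the list as unrealisable and output a fixed string, or find its graph $H$. Put $\mu=\mu(H)=m+2$.

Say that a closed set $A$ *covers* a closed set $Y\subsetneq A$ if no closed set lies strictly between them. Two distinct closed sets $Y,Y'$ are covered by at most one common set, since such a set must be the smallest closed set containing $Y\cup Y'$. If $A$ covers $d_A$ sets, we thus have

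$$\sum_A\binom{d_A}{2}\le\binom{\mu}{2}.$$

By the Cauchy–Schwarz inequality, $\sum_Ad_A=O(\mu^{3/2})$.

We number the closed sets. The summary records the covering pairs and the map $Y\mapsto Y^*$. For each closed set $Y$ it also records the number of vertices $v$ with $\{v\}^*=Y$, truncated at $\mu^2$. This takes $O(m^{3/2}\log m)$ bits.

The covering pairs determine inclusion among closed sets, and two vertices $u,v$ conflict if and only if $\{u\}^{**}\subseteq\{v\}^*$. The summary therefore determines the reduced graph of Lemma 6.3 up to isomorphism, and hence the answer.

To find the answer, we build a schedule of the reduced graph one vertex at a time. The admissible next steps depend only on the number of vertices of each type that remain, and on the set of pairs of types that have been chosen together. There are at most $(\mu^2+1)^\mu2^{\mu^2}$ such states, each with at most $\mu2^\mu$ successors. Searching them takes time $2^{O(m^2)}$. □

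**Corollary 6.5 (Optimality)** *Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, no polynomial-time many-one reduction maps 3-CNF formulas with $N$ clauses to instances of realisability with $O(N^{2/3-\varepsilon})$ triplets, for any $\varepsilon>0$.*

*Proof.* Followed by the summary of Theorem 6.4, such a reduction would summarise formulas in $v$ variables in $O(v^{3-9\varepsilon/2}\log v)$ bits. □

## 7 Application to network construction

In [16] it is proposed to ask a domain expert whether an independence survives all further observations, and to use transitivity to generate follow-up questions. By Proposition 3.1, if the answers come from a semi-graphoid, any failure of transitivity exposes a failure of intersection or weak transitivity. The questions are a convenient way of searching for such a failure. When the two properties hold, the stable statements describe precisely one undirected graph, which must be the moral graph of any directed perfect map.

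Theorem 6.1 concerns the next stage of the construction. Suppose that all stable statements have been elicited without error, and that all their dominant triplets have been computed. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time procedure can produce a DAG with this stable part whenever one exists. Indeed, running such a procedure for its allotted time and checking its output would decide realisability. This contrasts with the polynomial-time algorithm of [13], whose input enumerates the unstable statements as well.

## 8 Conclusion

We have examined the strongest necessary condition for DAG-isomorphism that can be read from the maximally s-dominant triplets of a relation. Unless $\mathrm P=\mathrm{NP}$, the saturation test cannot be extended to a polynomial-time test for this condition, and under ETH even time $2^{O(m)}n^{O(1)}$ is insufficient. Unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, the optimal exponent for summarising the input is exactly $3/2$.

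These are worst-case bounds, and the constant factor contributed by the caps in Theorem 4.2 is very large. They do not preclude useful partial tests on small networks. For the running time we have left a gap between the exponents $3/2$ and $2$. Corollary 6.5 shows that, under its assumption, a more economical polynomial-time encoding of 3-CNF formulas cannot raise the lower exponent. Closing the gap appears to call for a faster algorithm or a different hypothesis.
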